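# A Multilevel Monte Carlo Gradient Projection Method with the Optimal Cost Exponent for a Stochastic Optimal Control Problem with Finitely Smooth Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** A multilevel Monte Carlo (MLMC) gradient projection method is constructed for a $d$-dimensional, possibly degenerate, stochastic differential equation with a deterministic control in the drift. The control takes values in a compact convex set, and the gradient of the objective is strongly monotone at the optimum. The data and their first derivatives are $\alpha$-Hölder in time ($0<\alpha\le1$), Lipschitz in the control and $s\ge2$ times continuously differentiable in the state, subject to growth conditions. For any $\sigma>0$, the method computes the optimal control with root mean square error $\epsilon$ at total cost $O(\epsilon^{-\kappa-\sigma})$, where $\kappa=\max\{1/\alpha,(2s/\alpha+2d)/(2s+d)\}$. For $\alpha>1/2$, this exponent is below the Monte Carlo exponent $2$ in every fixed dimension. Two examples show that no randomized algorithm based on point evaluations has a smaller worst-case exponent for such problems. The optimal exponent for deterministic algorithms is $1/\alpha+d/s$.

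**Keywords:** gradient projection; multilevel Monte Carlo; stochastic optimal control; complexity; lower bounds

## 1. Introduction

Optimal control problems for stochastic differential equations (SDEs) are often solved by gradient projection. The gradient contains an expectation, whose approximation dominates the cost. It is approximated by Monte Carlo sampling in [1], through conditional expectations in [2], and by single samples or batches in [3,4].

Ye and Luo [5] used the MLMC method [6] for this purpose. Their main result, Theorem 6 of [5], gives mean square convergence for a scalar SDE, provided that the difference of successive iterates is assumed to tend to zero. It contains no rate and no bound for the total cost. Their cost bound for a single gradient is at best $O(\epsilon^{-2})$.

More is known in neighboring settings. Multilevel stochastic approximation attains total cost $O(\epsilon^{-2})$ in favorable cases [7,8]. Multilevel gradient methods for PDEs with random coefficients are analyzed in [9–11], and quasi-Monte Carlo rules can lower the cost of their gradients further [12].

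The work closest to our method is that of Belomestny and Nagapetyan [13], which concerns a single expectation of an uncontrolled SDE. They start the multilevel sum at an intermediate level and place a control variate there. With level variances of order $h^2$, their regression construction gives cost exponents between $8/5$ and $2$, without a matching lower bound. Almost optimal deterministic quadrature for certain nondegenerate SDEs is obtained in [14]. To our knowledge, the optimal cost exponent of the control problem has not been determined.

In this work, we determine it for data that are $\alpha$-Hölder in time and have smoothness $s\ge2$ in the state, in the sense of Hypotheses 1–3 below. It equals

$$
\kappa=\max\Big\{\frac1\alpha,\ \frac{2s/\alpha+2d}{2s+d}\Big\}.\tag{1}
$$

We give an algorithm that converges without any assumption on its iterates and has total cost $O(\epsilon^{-\kappa-\sigma})$, for any prescribed $\sigma>0$. We also prove a worst-case lower bound of order $\epsilon^{-\kappa}$. For example, $d=1$, $\alpha=1$, $s=2$ gives $\kappa=6/5$, while the best deterministic exponent is $3/2$. Neither ellipticity nor commutativity of the noise is needed. In comparison with [5], we modify the algorithm, assume more smoothness in the state, and take the control constraint to be pointwise and compact.

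Several ingredients come from earlier work. The intermediate starting level and the associated cost balance are from [13], and the antithetic coupling is due to Giles and Szpruch [15]. The use of an interpolant as a control variate, and of random bumps for lower bounds, goes back to Bakhvalov (see [16]). Heinrich and Sindambiwe [17] found exponents of the type (1) for parametric integration. Our main step is a control variate for the whole time-dependent gradient whose mean costs essentially no more than tabulating the data.

Section 2 states the problem. Section 3 treats the projection step and the gradient samples. The algorithm and its convergence theorem are in Section 4, and the lower bounds are in Section 5. Section 6 concludes.

## 2. Stochastic Optimal Control Problem

Let $W$ be an $m$-dimensional Brownian motion with filtration $\{\mathcal F_t\}$. Let $\mathcal C\subset\mathbb R^{d_u}$ be nonempty, compact and convex. Put $U=L^2(0,1;\mathbb R^{d_u})$, with norm $\|\cdot\|$, and $K=\{u\in U:u(t)\in\mathcal C\text{ a.e.}\}$. We consider

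$$
\min_{u\in K}J(u)=\int_0^1E[\varphi(t,y_t)]\,dt+\int_0^1j(u(t))\,dt,\tag{2}
$$

where the state starts at $y_0\in\mathbb R^d$ and solves

$$
dy_t=f(t,y_t,u(t))\,dt+\sum_{i=1}^mg_i(t,y_t)\,dW^i_t.\tag{3}
$$

The data $f,g,\varphi,j$ are continuously differentiable in the state $y$ and the control value $a$. The derivative of $f$ in $a$ is written $f_u$. Fix an integer $s\ge2$ and numbers $\alpha\in(0,1]$, $\Lambda,q\ge1$, $c>0$. The following bounds are required on $[0,1]\times\mathbb R^d\times\mathcal C$.

**Hypothesis 1 (H1).** *The gradient $j'$ is $\Lambda$-Lipschitz, and*

$$
|y_0|+|f(t,0,a)|+|g(t,0)|+|f_y|+|g_y|+(1+|g|)|g_{yy}|\le\Lambda.\tag{4}
$$

**Hypothesis 2 (H2).** *Each $F\in\{f,g,\varphi,f_y,g_y,\varphi_y,f_u\}$ is of class $C^s$ in $y$, and*

$$
\begin{aligned}
|D_y^iF(t,y,a)|&\le\Lambda(1+|y|)^q,\qquad 0\le i\le s,\\
|F(t,y,a)-F(t',y,a')|&\le\Lambda(1+|y|)^q\big(|t-t'|^\alpha+|a-a'|\big).
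\end{aligned}\tag{5}
$$

**Hypothesis 3 (H3).** *There is a minimizer $u^*$ such that*

$$
(J'(v)-J'(u^*),v-u^*)\ge c\|v-u^*\|^2,\qquad v\in K.\tag{6}
$$

H1 and H2 allow coefficients that are affine in $y$ and quadratic tracking costs. H3 is condition (9) of [5]. We write $\mathcal P$ for the class of problems satisfying H1–H3 with fixed $d,m,\mathcal C,s,\alpha,\Lambda,q,c$.

Cost is measured in the real number model. One unit is charged for an arithmetic operation, a comparison, rounding, an elementary function, a standard normal sample, a projection onto $\mathcal C$, or a value of the data or of one of their derivatives.

Constants $C$ depend only on the parameters of $\mathcal P$ and on the parameter $\eta$ of Section 4. Subscripts indicate further dependence. Let $\|\cdot\|_\beta$ be the norm of $L^\beta(\Omega)$. For a random vector, $V=O(\theta)$ means $\|V\|_\beta\le C_\beta\theta$ for every $2\le\beta<\infty$, uniformly in the time indices and the control. By Hölder's inequality, such bounds can be multiplied. For a random element of $U$, we put $\|V\|_\Omega=(E\|V\|^2)^{1/2}$.

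## 3. Gradient Projection and Multilevel Samples

### 3.1. The Gradient Projection Step

Let $h_l=2^{-l}$. Let $U_l$ be the space of piecewise constant functions on the uniform grid of width $h_l$, with orthogonal projection $\Pi_l$, and put $K_l=K\cap U_l$. By convexity, $\Pi_lK\subset K_l$. The projection $\mathbf P_K$ onto $K$ acts pointwise, so it maps $U_l$ into $K_l$.

Let $\Phi(r,t)$ be the derivative of $y_r$ with respect to $y_t$, for $r\ge t$. The variation of $y_r$ in a direction $v$ is $\int_0^r\Phi(r,t)f_u\,v(t)\,dt$. Hence $J'(u)=j'(u)+G(u)$, where

$$
G(u)(t)=E\big[f_u(t,y_t,u(t))^\top p(t)\big],\qquad p(t)=\int_t^1\Phi(r,t)^\top\varphi_y(r,y_r)\,dr.\tag{7}
$$

**Lemma 1.** *Under H1–H2, there is a constant $C_*\ge c$ such that*

$$
\|J'(u)-J'(v)\|\le C_*\|u-v\|\quad(u,v\in K),\qquad
\|J'(u)-\Pi_lJ'(u)\|\le Ch_l^\alpha\quad(u\in K_l).\tag{8}
$$

**Proof.** By (4), the state equation has globally Lipschitz coefficients, and $\Phi$ solves a linear equation with bounded coefficients. The Burkholder and Gronwall inequalities show that $y_t$, $\Phi(r,t)$ and $p(t)$ are $O(1)$. Together with (5), they show that these quantities change by $O(\|u-v\|)$ when $u$ is replaced by $v$. This proves the first bound.

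Varying the initial state in the same way and using the Markov property, we get $E[p(t)\mid\mathcal F_t]=\bar p(t,y_t)$, where $\bar p$ has polynomial growth and

$$
|\bar p(t,y)-\bar p(t,y')|\le C(1+|y|+|y'|)^C|y-y'|.
$$

Fix $a\in\mathcal C$ and $t'=t+\Delta$ with $\Delta>0$. The flow property gives $p(t)=\Phi(t',t)^\top p(t')+O(\Delta)$. Since $f_u$ is $C^2$ in $y$, Taylor's formula gives

$$
\Phi(t',t)f_u(t,y_t,a)-f_u(t',y_{t'},a)=Z+O(\Delta^\alpha).
$$

Here $Z$ collects the terms linear in the stochastic integrals over $[t,t']$. It is $\mathcal F_{t'}$-measurable, $Z=O(\Delta^{1/2})$, and $E[Z\mid\mathcal F_t]=0$. Therefore

$$
\begin{aligned}
&E[f_u(t,y_t,a)^\top p(t)]-E[f_u(t',y_{t'},a)^\top p(t')]\\
&\qquad=E\big[Z^\top(\bar p(t',y_{t'})-\bar p(t',y_t))\big]+O(\Delta^\alpha)=O(\Delta^\alpha).
\end{aligned}
$$

So $J'(u)$ is uniformly $\alpha$-Hölder on every interval where $u$ is constant. This proves the second bound. $\square$

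**Lemma 2.** *Let H1–H3 hold, $0<\rho\le c/C_*^2$, $u\in K$ and $V\in U$. Then*

$$
\|\mathbf P_K(u-\rho V)-u^*\|\le(1-c\rho/2)\|u-u^*\|+\rho\|V-J'(u)\|.\tag{9}
$$

*Moreover,*

$$
\|u^*-\Pi_lu^*\|\le Ch_l^\alpha.\tag{10}
$$

**Proof.** Optimality gives $u^*=\mathbf P_K(u^*-\rho J'(u^*))$. By (6) and (8),

$$
\|u-u^*-\rho(J'(u)-J'(u^*))\|^2\le(1-2c\rho+C_*^2\rho^2)\|u-u^*\|^2\le(1-c\rho)\|u-u^*\|^2.
$$

Since $\mathbf P_K$ is nonexpansive, (9) follows.

Now take $u=\Pi_lu^*$, $V=\Pi_lJ'(u)$ and $\rho=c/C_*^2$. Then $\mathbf P_K(u-\rho V)\in U_l$, so the left side of (9) is at least $\|u-u^*\|$. Rearranging and using (8) gives (10). $\square$

### 3.2. Function-Valued Samples of the Gradient

Let $u\in K_l$, $h=h_l$, $N=1/h$ and $t_n=nh$, and let $u_n$ be the value of $u$ on $[t_n,t_{n+1})$. Put $\gamma_{ik}=(\partial_yg_k)g_i$. The Milstein step without Lévy areas is

$$
S_n(y,\xi)=y+hf(t_n,y,u_n)+\sum_ig_i(t_n,y)\xi_i+\frac12\sum_{i,k}\gamma_{ik}(t_n,y)(\xi_i\xi_k-h\mathbf 1_{i=k}).\tag{11}
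$$

With $Y_0=y_0$, $p_N=0$ and $\Delta W_n=W_{t_{n+1}}-W_{t_n}$, define

$$
Y_{n+1}=S_n(Y_n,\Delta W_n),\qquad p_n=h\varphi_y(t_n,Y_n)+\partial_yS_n(Y_n,\Delta W_n)^\top p_{n+1}.\tag{12}
$$

The sample $A_l(u)\in U$ is affine on each $[t_n,t_{n+1})$, with end values

$$
f_u(t_n,Y_n,u_n)^\top p_n\qquad\text{and}\qquad f_u(t_n,Y_{n+1},u_n)^\top p_{n+1}.
$$

It costs at most $C2^l$.

For the analysis, we use the extended variable $x=(y,\Phi)$ and the scheme

$$
X_{n+1}=\mathbf S_n(X_n),\qquad \mathbf S_n(y,\Phi)=\big(S_n(y,\Delta W_n),\ \partial_yS_n(y,\Delta W_n)\Phi\big).\tag{13}
$$

This is (11) for the coefficients $\mathbf f=(f,f_y\Phi)$, $\mathbf g_i=(g_i,\partial_yg_i\,\Phi)$ and $\boldsymbol\gamma_{ik}=(\partial_x\mathbf g_k)\mathbf g_i$. If $(Y_k,\Phi_{k,n})$ is its solution started from $(Y_n,I)$ at time $t_n$, then

$$
p_n=h\sum_{k=n}^{N-1}\Phi_{k,n}^\top\varphi_y(t_k,Y_k).\tag{14}
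$$

An $\mathcal F_{t_{n+1}}$-measurable variable $\mu_n$ is *centered* if $E[\mu_n\mid\mathcal F_{t_n}]=0$. A *defect of order $\theta$* is a sequence $\mu_n+r_n$ with $\mu_n$ centered and

$$
\Big(\sum_n\|\mu_n\|_\beta^2\Big)^{1/2}+\sum_n\|r_n\|_\beta\le C_\beta\theta\qquad\text{for every }2\le\beta<\infty.
$$

This holds in particular if $\mu_n=O(h^{1/2}\theta)$ and $r_n=O(h\theta)$. By the Burkholder and Minkowski inequalities, the partial sums of such a defect are $O(\theta)$.

**Lemma 3.** *Let $X_n$, $n\ge n_0$, be an adapted solution of (13) with $X_{n_0}=O(1)$. Under (4), $X_n=O(1)$. Suppose also that H2 holds, and that an adapted sequence $\hat X_n=O(1)$ solves (13) up to a defect of order $\theta$, with $\hat X_{n_0}-X_{n_0}=O(\theta)$. Then $\hat X_n-X_n=O(\theta)$.*

**Proof.** Consider an adapted sequence with $V_{n_0}=O(\theta)$ and

$$
V_{n+1}=V_n+a_nh+\sum_ib_{n,i}\Delta W_n^i+\sum_{i,k}c_{n,ik}(\Delta W_n^i\Delta W_n^k-h\mathbf 1_{i=k})+\mu_n+r_n.\tag{15}
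$$

Assume that the coefficients are adapted and bounded by $C|V_n|$, and that $\mu_n+r_n$ is a defect of order $\theta$. The same two inequalities give

$$
\|V_n\|_\beta^2\le C_\beta\Big(\theta^2+h\sum_{n_0\le k<n}\|V_k\|_\beta^2\Big).
$$

By Gronwall's lemma, $V_n=O(\theta)$.

By (4), the functions $f,g,\gamma$ have bounded first derivatives in $y$. So (15) applies to both components of $X_n$ with $\theta=1$, the values of the coefficients at $y=0$ being treated as a defect. It also applies to $\hat Y_n-Y_n$, which is therefore $O(\theta)$.

The equation for $\hat\Phi_n-\Phi_n$ contains the further term

$$
\big(\partial_yS_n(\hat Y_n,\Delta W_n)-\partial_yS_n(Y_n,\Delta W_n)\big)\hat\Phi_n.
$$

The second derivatives of $f,g,\gamma$ grow polynomially, so this term is a defect of order $\theta$. Hence (15) applies once more. $\square$

We always use Lemma 3 twice. Starting at time $0$, it compares the states. Starting from $(Y_n,I)$, it compares the matrices $\Phi_{k,n}$, and thus the adjoints by (14).

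**Lemma 4.** *Under H1–H2, $\|A_l(u)-A_l(v)\|_\Omega\le C\|u-v\|$ and $\|EA_l(u)-G(u)\|\le Ch_l^{\alpha/2}$ for $u,v\in K_l$.*

**Proof.** Changing the control produces the defect $r_n=O(h|u_n-v_n|)$, which has order $\|u-v\|$. By Lemma 3 and (5), the end values on the $n$th interval change by $O(\|u-v\|+|u_n-v_n|)$. This gives the first bound.

On each time step, the coefficients $\mathbf f,\mathbf g$ along the exact solution vary by $O(h^\alpha+h^{1/2})$. The last term of (11) is centered and $O(h)$. So the exact solution satisfies (13) up to a defect of order $h^{\alpha/2}$. Lemma 3, (7) and (14) give

$$
A_l(u)(t)-f_u(t,y_t,u(t))^\top p(t)=O(h^{\alpha/2}),
$$

which proves the second bound. $\square$

### 3.3. Antithetic Level Differences

Write $A_l^+=A_l$. Let $A_l^-$ be the sample obtained by exchanging $\Delta W_{2n}$ and $\Delta W_{2n+1}$ for all $n$. The two samples have the same law. The next proof adapts the argument of [15], including its treatment of midpoints, to the state and adjoint together.

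**Lemma 5.** *Let H1–H2 hold and $u\in K_{l-1}$. If all samples use the same Brownian path, then*

$$
\big\|\tfrac12(A_l^+(u)+A_l^-(u))-A_{l-1}(u)\big\|_\Omega\le Ch_l^\alpha.\tag{16}
$$

**Proof.** Put $h=h_{l-1}$. Integer indices refer to the coarse grid, and superscripts $\pm$ to the two fine paths. Call a triple $(V^+,V^-,V)$ of $O(1)$ variables *balanced* if

$$
V^\pm-V=O(h^{\alpha/2}),\qquad V^++V^--2V=O(h^\alpha).
$$

By Taylor's formula, this property is preserved by $C^2$ maps whose derivatives of order at most two grow polynomially.

*Step 1: two half steps.* By H2, $\mathbf f$ and $\mathbf g$ are $C^2$ in $x$ and $\alpha$-Hölder in $t$, and $\boldsymbol\gamma$ is $C^1$ in $x$, all with polynomially growing bounds. Comparing $\partial_x\mathbf g$ with a difference quotient of step $|t-t'|^{\alpha/2}$ shows that $\boldsymbol\gamma$ is $\alpha/2$-Hölder in $t$ in the same sense.

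Let $\xi,\zeta$ be the two Brownian increments in $[t_n,t_{n+1}]$, and put $t'=t_n+h/2$. Let $x=O(1)$ be $\mathcal F_{t_n}$-measurable, and let $x'$ be the result of the first half step with increment $\xi$. With omitted arguments equal to $(t_n,x)$,

$$
\begin{aligned}
\mathbf f(t',x')&=\mathbf f+\sum_i(\partial_x\mathbf f)\mathbf g_i\xi_i+O(h^\alpha),\\
\mathbf g_k(t',x')&=\mathbf g_k+\sum_i\boldsymbol\gamma_{ik}\xi_i+O(h^\alpha),\\
\boldsymbol\gamma_{ik}(t',x')&=\boldsymbol\gamma_{ik}+O(h^{\alpha/2}).
\end{aligned}
$$

The remainders are independent of $\zeta$. Insert these expansions in the second half step, and repeat the calculation with $\xi$ and $\zeta$ exchanged. The two double steps are

$$
\mathbf S_n^\pm(x)=\mathbf S_n(x)\pm\lambda_n(x)+\mu_n^\pm+r_n^\pm,\qquad
\lambda_n(x)=\frac12\sum_{i,k}\boldsymbol\gamma_{ik}(\xi_i\zeta_k-\zeta_i\xi_k).\tag{17}
$$

Here $\mu_n^\pm=O(h^{\alpha+1/2})$ is centered and $r_n^\pm=O(h^{\alpha+1})$. We used $1+\alpha/2\ge\alpha+1/2$.

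*Step 2: the coarse nodes.* Start the three extended schemes from an adapted balanced triple. Since $\lambda_n$ is centered and $O(h)$, Lemma 3 gives $X_n^\pm-X_n=O(h^{\alpha/2})$.

Put $\bar X_n=(X_n^++X_n^-)/2$. Averaging (17) shows that $\bar X_n$ solves (13), up to the averaged remainders and the terms

$$
\tfrac12\big(\mathbf S_n(X_n^+)+\mathbf S_n(X_n^-)\big)-\mathbf S_n(\bar X_n)+\tfrac12\big(\lambda_n(X_n^+)-\lambda_n(X_n^-)\big).
$$

The $\mathbf f$ part is $O(h^{1+\alpha})$. The $\mathbf g$ part is centered and $O(h^{1/2+\alpha})$. The $\boldsymbol\gamma$ parts are centered and $O(h^{1+\alpha/2})$. The defect thus has order $h^\alpha$, and Lemma 3 gives $\bar X_n-X_n=O(h^\alpha)$. Consequently, the three versions of $Y_n$, and then those of $\Phi_{k,n}$, are balanced.

In the fine version of (14), group the terms in pairs. A first-order expansion over one half step shows that the pair on $[t_k,t_{k+1})$ equals

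$$
h(\Phi_{k,n}^\pm)^\top\varphi_y(t_k,Y_k^\pm)
$$

plus a centered $O(h^{3/2})$ term and an $O(h^{1+\alpha})$ term. These errors sum to $O(h^\alpha)$. The map $(y,\Phi)\mapsto\Phi^\top\varphi_y(t_k,y)$ is $C^2$, so $(p_n^+,p_n^-,p_n)$ is balanced.

*Step 3: the midpoints.* Put $a_i=g_i(t_n,Y_n)$ and $b_i=\partial_yg_i(t_n,Y_n)^\top p_{n+1}$. Up to errors $O(h^\alpha)$, formula (12) gives

$$
\begin{aligned}
Y_{n+1/2}^+&=Y_n^++\sum_ia_i\xi_i,& Y_{n+1}&=Y_n+\sum_ia_i(\xi_i+\zeta_i),\\
p_{n+1/2}^+&=p_{n+1}^++\sum_ib_i\zeta_i,& p_n&=p_{n+1}+\sum_ib_i(\xi_i+\zeta_i).
\end{aligned}
$$

For the minus path, $\xi$ and $\zeta$ are exchanged. Write $Z=(Y,p)$ and $\bar Z=(Z_n+Z_{n+1})/2$. Then both $(Z_{n+1/2}^+,Z_{n+1/2}^-,\bar Z)$ and $(Z_n,Z_{n+1},\bar Z)$ are balanced.

Apply the $C^2$ map $(y,p)\mapsto f_u(t_n,y,u_n)^\top p$ to these triples and to those at the coarse nodes. Replacing $t_n$ by $t'$ in this map changes its values by $O(h^\alpha)$. Hence the difference in (16) is $O(h^\alpha)$ at both ends of every fine interval. It is affine on that interval, which proves (16). $\square$

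## 4. MLMC Gradient Projection with a Deterministic Coarse Level

### 4.1. Smoothing of the Data

Fix $0<\eta\le\alpha/(s(q+1))$. In Sections 4.1 and 4.2, let $l_0$ be a level, $u\in K_{l_0}$, and

$$
h=h_{l_0},\qquad\delta=h^{\alpha/s},\qquad R=h^{-\eta}.
$$

Then

$$
\sqrt h\le\delta,\qquad R^{q+1}\le\delta^{-1},\qquad R^2\sqrt h\le1.\tag{18}
$$

The estimates in these two sections hold when $h$ is smaller than a constant depending on $\mathcal P$ and $\eta$.

Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Let $\vartheta\in C_c^\infty((-1,1)^d)$ be real, with $\sum_{z\in\mathbb Z^d}\vartheta^2(x-z)=1$. Both can be given by elementary formulas. Let $\mathcal L_z$ be tensor product Lagrange interpolation at the points $\delta(z+\{0,\dots,s\}^d)$. For a function $F$ of $y$, define

$$
F_R=\chi(\cdot/R)F,\qquad\tilde F(y)=\sum_z\vartheta^2(y/\delta-z)\,\mathcal L_zF_R(y).\tag{19}
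$$

A value of $\tilde F$, or of one of its first two derivatives, has bounded cost.

We apply (19) to $f(t_n,\cdot,u_n)$, $g(t_n,\cdot)$, $\varphi(t_n,\cdot)$ and $B_n=f_u(t_n,\cdot,u_n)$, and put $\tilde\gamma_{ik}=(\partial_y\tilde g_k)\tilde g_i$. The construction of Section 3.2 with these data, and with $\tilde B_n$ in place of $f_u$, defines $\tilde S_n$, $\tilde Y_n$, $\tilde p_n$ and a sample $\tilde A(u)$.

**Lemma 6.** *Under H1–H2, the smoothed data vanish for $|y|\ge3R$ and satisfy (4) with $C$ in place of $\Lambda$. Moreover,*

$$
\begin{aligned}
|D^i\tilde f|+|D^i\tilde g|+|D^i\tilde\gamma|&\le C_i\delta^{1-i},&&i\ge1,\\
|D^i\tilde\varphi|+|D^i\tilde B|&\le C_i\delta^{-1-i},&&i\ge0,
\end{aligned}\tag{20}
$$

*and $\|A_{l_0}(u)-\tilde A(u)\|_\Omega\le Ch^\alpha$ when both samples use the same Brownian path.*

**Proof.** The map $F_R\mapsto\tilde F$ is local and reproduces polynomials of degree at most $s$. Suppose that $F\in C^r$ with $0\le r\le s+1$. Subtracting the Taylor polynomial of $F_R$ of degree $r-1$ at $y$ gives

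$$
\left.\begin{array}{ll}|D^i(\tilde F-F_R)(y)|&(i\le r)\\ |D^i\tilde F(y)|&(i\ge r)\end{array}\right\}\le C_i\delta^{r-i}\sup_{|x-y|\le C\delta}|D^rF_R(x)|.\tag{21}
$$

Locality gives the claim on the support.

Since $|f|+|g|\le CR$ for $|y|\le2R$, the functions $f_R,g_R$ have bounded first derivatives, and $|D^2g_R|\le|g_{yy}|+C/R$. Thus they satisfy (4). On a ball of radius $C\delta$, the values of $1+|g_R|$ are comparable. So (21) with $i=r\in\{0,1,2\}$ transfers (4) to $\tilde f,\tilde g$.

For $i\ge2$, taking $r=\min\{i,3\}$ in (21) gives

$$
|D^i\tilde f|+|D^i\tilde g|\le C_iR^q\delta^{-\max\{i-3,0\}}\le C_i\delta^{1-i}.
$$

By the Leibniz rule, $|D^i\tilde\gamma|\le C_i(\delta^{1-i}+|\tilde g||D^{i+1}\tilde g|)$. The last product is bounded for $i=1$. For $i\ge2$, it is at most $C_iR^{q+1}\delta^{2-i}\le C_i\delta^{1-i}$. The second line of (20) follows from (21) with $r=0$.

For the derivatives covered by H2, the cutoff error satisfies

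$$
|D^i(F-F_R)(y)|\le C(1+|y|)^q\mathbf 1_{|y|\ge R}\le Ch(1+|y|)^{q+1/\eta}.
$$

Use (21) with $r=s+1$ for $f,g,\varphi$, and with $r=s$ for $B$. At any $O(1)$ random argument, smoothing changes $\mathbf f,\mathbf g,\varphi_y,B$ by $O(\delta^s)=O(h^\alpha)$. It changes $\boldsymbol\gamma$ by $O(\delta^{s-1})=O(h^{\alpha/2})$.

The smoothed extended scheme is $O(1)$ by the first part of Lemma 3. It therefore solves (13) up to a defect of order $h^\alpha$. Lemma 3 and (14) give the last claim. $\square$

### 4.2. Deterministic Computation of the Coarse Mean

A quantity is called *negligible* if it is bounded by $C_ih^i$ for every $i$. We compute $E\tilde A(u)$ by a method of Lagrange–Galerkin type (cf. [18]), using a local Fourier frame from [19].

**Lemma 7.** *Under H1–H2, there is a deterministic algorithm that computes a piecewise affine function $\mathcal D(u)$ on the grid of width $h$, with $\|\mathcal D(u)-E\tilde A(u)\|$ negligible, at cost at most $Ch^{-1}\delta^{-d}R^{9d+4m}$.*

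**Proof.** *Step 1: representation.* Define

$$
P_n\psi(y)=E\psi(\tilde S_n(y,\Delta W_n)),\qquad v_N=0,\qquad v_n=h\tilde\varphi_n+P_nv_{n+1}.
$$

By (14), $E[\tilde p_k\mid\mathcal F_{t_k}]=\nabla v_k(\tilde Y_k)$. The end values of $E\tilde A(u)$ on the $n$th interval are therefore

$$
(P_0\cdots P_{k-1}\psi_{n,k})(y_0),\qquad\psi_{n,k}=\tilde B_n^\top\nabla v_k,\qquad k\in\{n,n+1\}.\tag{22}
$$

We treat each component separately.

Call a family of smooth functions *regular* if they vanish for $|y|\ge3R$ and satisfy $|D^i\psi|\le C_i\delta^{-3-i}$ for all $i$. We claim that all $v_k$ and all $P_r\cdots P_{k-1}\psi_{n,k}$, $0\le r\le k$, are regular.

Rescale the state by $1/\delta$. By (20), all derivatives of positive order of the rescaled coefficients are bounded. By the chain rule, the $i$th derivative of the rescaled discrete flow satisfies (15), with a defect built from derivatives of orders $1,\dots,i-1$. By induction, it is $O(1)$ for every $i\ge1$, uniformly in the starting point.

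Thus products of consecutive $P_n$ preserve families of bounds $|D^i\psi|\le C_i\delta^{-b-i}$, with a change of constants that is independent of the number of factors. They also preserve the support condition, because $\tilde S_n(y,\xi)=y$ for $|y|\ge3R$. Taking $b=1$ for $v_k$ and then $b=3$ for $\psi_{n,k}$ proves the claim.

*Step 2: stability in $L^2(\mathbb R^d)$.* With $\xi\sim N(0,hI)$, let

$$
Q_n\psi(y)=E\big[\chi(\xi/(R\sqrt h))\,\psi(\tilde S_n(y,\xi))\big].
$$

For regular $\psi$, the Gaussian tail bound shows that $\|(P_n-Q_n)\psi\|_{L^2}$ is negligible. We prove that

$$
\|Q_n\|_{L^2\to L^2}\le1+Ch.\tag{23}
$$

Let $|\xi|\le2R\sqrt h$. Then $|\partial_y\tilde S_n-I|\le C(h+|\xi|)\le1/2$, so $y\mapsto x=\tilde S_n(y,\xi)$ is a diffeomorphism. Since $|\tilde f|+|\tilde g|\le CR$ and $|\tilde\gamma|\le C|\tilde g|$, (18) gives

$$
|x-y|\le C(1+|\tilde g(y)|)(\sqrt h+|\xi|)\le CR^2\sqrt h\le C.\tag{24}
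$$

The values of $1+|\tilde g|$ on the segment from $y$ to $x$ are therefore comparable. The bound $(1+|\tilde g|)|D^2\tilde g|\le C$ now yields $|D\tilde g(x)-D\tilde g(y)|\le C(\sqrt h+|\xi|)$. Expanding the determinant,

$$
\frac1{\det\partial_y\tilde S_n(y,\xi)}\le1-\sum_i\xi_i\operatorname{div}\tilde g_i(x)+C(h+|\xi|^2).
$$

By the Cauchy–Schwarz inequality and the change of variables $y\mapsto x$,

$$
\|Q_n\psi\|_{L^2}^2\le\int|\psi(x)|^2\,E\Big[\chi\Big(\frac{\xi}{R\sqrt h}\Big)\Big(1-\sum_i\xi_i\operatorname{div}\tilde g_i(x)+C(h+|\xi|^2)\Big)\Big]dx.
$$

The linear term has mean zero because $\chi$ is even. This proves (23).

*Step 3: discretization.* For $z,\nu\in\mathbb Z^d$, put

$$
e_{z,\nu}(y)=(2\delta)^{-d/2}\vartheta(y/\delta-z)\exp(\mathrm i\pi\nu\cdot y/\delta).
$$

Parseval's identity on each cube gives $\sum_{z,\nu}|\langle\psi,e_{z,\nu}\rangle|^2=\|\psi\|_{L^2}^2$, and hence $\psi=\sum_{z,\nu}\langle\psi,e_{z,\nu}\rangle e_{z,\nu}$.

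Let $\mathcal U\psi$ be the vector of coefficients with $|z|\le4R/\delta$ and $|\nu|\le R$. It has at most $C\delta^{-d}R^{2d}$ entries, and $\|\mathcal U\|\le1$ for the Euclidean norm. For regular $\psi$, integration by parts gives

$$
|\langle\psi,e_{z,\nu}\rangle|\le C_i\delta^{d/2-3}(1+|\nu|)^{-i}.
$$

Thus $\psi-\mathcal U^*\mathcal U\psi$ and its gradient are negligible, both uniformly and in $L^2$. Define

$$
T_n=\mathcal UQ_n\mathcal U^*,\qquad b_n=\mathcal U\tilde\varphi_n,\qquad H_n=\mathcal U\tilde B_n^\top\nabla\mathcal U^*.
$$

By (18) and (24), the matrix entries with $|z-z'|>R^3$ vanish. We compute only the others, of which there are at most $CR^{4d}$ in each row.

An entry of $T_n$ is an integral in $(y,\xi)$. Substitute $y=\delta y'$ and $\xi=\sqrt h\,\xi'$. The integrand is smooth and supported in the product of a cube of side $2$ and a ball of radius $2R$. On this set, (18) and (20) bound each derivative of order $i\ge1$ of $\delta^{-1}\tilde S_n(\delta y',\sqrt h\,\xi')$ by $C_iR$. Since $|\nu|,|\nu'|\le R$, the derivatives of order $i$ of the integrand are at most $C_iR^{2i}$.

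Use the trapezoidal rule of mesh $R^{-3}$, which has at most $CR^{3d+4m}$ nodes. By Poisson summation, its error is at most $C_iR^{-3i}R^{2i}R^m$ for every $i>d+m$, and so is negligible. The same rule applies to $b_n$ and $H_n$, whose rescaled integrands have derivatives bounded by $C_ih^{-C}R^i$.

Denote the results by $\hat T_n,\hat b_n,\hat H_n$. The dimension is polynomial in $1/h$, so their errors are negligible in norm. In particular, $\|\hat T_n\|\le1+Ch$.

*Step 4: the algorithm.* Let $w_0$ be the row vector $(e_{z,\nu}(y_0))$ and $\hat v_N=0$. Compute

$$
\hat v_n=h\hat b_n+\hat T_n\hat v_{n+1},\qquad w_{n+1}=w_n\hat T_n.\tag{25}
$$

The end values of $\mathcal D(u)$ are $\operatorname{Re}(w_k\hat H_n\hat v_k)$, $k\in\{n,n+1\}$. Multiplying the numbers of time steps, rows, entries per row and quadrature nodes gives the stated cost.

For regular $\psi$, each term on the right of

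$$
\hat T_n\mathcal U\psi-\mathcal UP_n\psi=(\hat T_n-T_n)\mathcal U\psi+\mathcal UQ_n(\mathcal U^*\mathcal U\psi-\psi)+\mathcal U(Q_n-P_n)\psi
$$

is negligible. Products of at most $N$ matrices $\hat T_n$ are bounded. By Step 1 and telescoping, both $\hat v_k-\mathcal Uv_k$ and

$$
\hat T_0\cdots\hat T_{k-1}\mathcal U\psi_{n,k}-\mathcal UP_0\cdots P_{k-1}\psi_{n,k}
$$

are negligible.

The norms of $\hat H_n$ and $w_0$ are polynomial in $1/h$. Together with the gradient bound in Step 3, this shows that $\hat H_n\hat v_k-\mathcal U\psi_{n,k}$ is negligible. Finally, $w_0\mathcal U\psi=(\mathcal U^*\mathcal U\psi)(y_0)$. Hence $w_k\hat H_n\hat v_k$ differs negligibly from (22). $\square$

### 4.3. The Multilevel Gradient Estimator

For a finest level $L\ge1$, choose

$$
l_0=\Big\lfloor\frac{2sL}{2s+d}\Big\rfloor,\qquad M_l=\big\lceil L\,4^{\alpha(L-l)}\big\rceil.
$$

For $u\in K_L$, define the corrections

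$$
\begin{aligned}
Z_{l_0}&=A_{l_0}(\Pi_{l_0}u)-\tilde A(\Pi_{l_0}u),\\
Z_l&=\tfrac12\big(A_l^+(\Pi_lu)+A_l^-(\Pi_lu)\big)-A_{l-1}(\Pi_{l-1}u),\qquad l_0<l\le L.
\end{aligned}
$$

Each correction uses one Brownian path. Let $E_M$ denote the average of $M$ independent copies, and take the levels to be independent. The estimator is

$$
\hat J'_L(u)=j'(u)+\Pi_L\Big(\mathcal D(\Pi_{l_0}u)+\sum_{l=l_0}^LE_{M_l}[Z_l]\Big)\in U_L.\tag{26}
$$

**Theorem 1.** *Let H1–H3 hold. For all $L\ge C$ and $u\in K_L$,*

$$
\|\hat J'_L(u)-J'(u)\|_\Omega\le C\big(h_L^\alpha+L^{-1/2}\|u-u^*\|\big).\tag{27}
$$

*The cost of (26) is at most $CL^2\,2^{(\alpha\kappa+(9d+4m)\eta)L}$.*

**Proof.** The means of the corrections telescope. By Lemma 7, the expression in parentheses in (26) has mean $EA_L(u)$ up to a negligible error. This error is at most $Ch_L^\alpha$, because $l_0$ is proportional to $L$.

Lemma 4 gives $EA_l(u)\to G(u)$ as $l\to\infty$. By Lemma 5,

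$$
\|EA_L(u)-G(u)\|\le\sum_{l>L}\|EA_l(u)-EA_{l-1}(u)\|\le Ch_L^\alpha.
$$

Together with (8), this bounds the bias of (26) by $Ch_L^\alpha$.

For the variance, (10) gives

$$
\|\Pi_lu-\Pi_{l-1}u\|\le\|u-\Pi_{l-1}u\|\le\|u-u^*\|+Ch_l^\alpha.
$$

Lemmas 4–6 then imply $\|Z_l\|_\Omega\le C(h_l^\alpha+\|u-u^*\|)$ for $l_0\le l\le L$. The variance is therefore at most

$$
C\sum_{l=l_0}^L\frac{h_l^{2\alpha}+\|u-u^*\|^2}{L\,4^{\alpha(L-l)}}\le C\big(h_L^{2\alpha}+L^{-1}\|u-u^*\|^2\big).
$$

This proves (27).

Each level is averaged on its own grid before it is transferred to the finest grid. The transfers cost at most $CL2^L$, and the samples cost

$$
C\sum_{l=l_0}^LM_l2^l\le CL^2\max\{4^{\alpha(L-l_0)}2^{l_0},\,2^L\}.
$$

By the choice of $l_0$, both $4^{\alpha(L-l_0)}2^{l_0}$ and $h_{l_0}^{-1}\delta^{-d}$ are at most $C2^{(2s+2\alpha d)L/(2s+d)}$. Lemma 7 and (1) complete the cost bound. $\square$

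### 4.4. MLMC Gradient Projection Algorithm

---

**Algorithm 1:** MLMC gradient projection with a deterministic coarse level

1. **input** $\eta$, $L_{\max}$ and a constant control $u^{(0)}\in K_0$
2. **for** $L=1,\dots,L_{\max}$ **do**
3. &emsp; $v\leftarrow u^{(L-1)}$
4. &emsp; **repeat** $L^2$ times: $v\leftarrow\mathbf P_K\big(v-L^{-1}\hat J'_L(v)\big)$
5. &emsp; $u^{(L)}\leftarrow v$
6. **end for**
7. **return** $u^{(L_{\max})}$

---

Line 4 uses new independent samples in every repetition and keeps $v$ in $K_L$. The step sizes and sample numbers do not depend on $c$ or $\Lambda$.

### 4.5. Convergence and Cost of the Algorithm

**Theorem 2.** *Let H1–H3 hold and $0<\eta\le\alpha/(s(q+1))$. Then Algorithm 1 satisfies*

$$
\|u^{(L)}-u^*\|_\Omega\le C2^{-\alpha L},\qquad L\ge1,\tag{28}
$$

*and $u^{(L)}\to u^*$ in $U$ almost surely. Given $\sigma>0$, choose also $\eta<\alpha\sigma/(9d+4m)$. Then a root mean square error of at most $\epsilon\in(0,1)$ is reached, uniformly over $\mathcal P$, at total cost at most*

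$$
C_\sigma\,\epsilon^{-\kappa-\sigma},
$$

*where $\kappa$ is given by (1).*

**Proof.** Let $e$ and $e'$ be the values of $\|v-u^*\|_\Omega$ before and after one update in line 4. We condition on $v$ and apply (9) and (27). For all $L$ beyond a constant $L_*$,

$$
e'\le\Big(1-\frac c{2L}\Big)e+\frac CL\big(2^{-\alpha L}+L^{-1/2}e\big)\le\Big(1-\frac c{4L}\Big)e+\frac CL2^{-\alpha L}.
$$

Put $e_L=\|u^{(L)}-u^*\|_\Omega$. After $L^2$ updates,

$$
e_L\le\exp(-cL/4)\,e_{L-1}+C2^{-\alpha L}.
$$

Enlarge $L_*$ so that $\exp(-cL_*/4)\le1/4$. Then $x_L=2^{\alpha L}e_L$ satisfies $x_L\le x_{L-1}/2+C$ for $L>L_*$. For $L\le L_*$, we have $e_L\le\operatorname{diam}\mathcal C$. This proves (28). Since $\sum_Le_L^2<\infty$, almost sure convergence follows.

By Theorem 1, the first $L$ stages cost at most $CL^4\,2^{(\alpha\kappa+(9d+4m)\eta)L}$. Take the smallest $L$ for which the right side of (28) is at most $\epsilon$. $\square$

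**Corollary 1.** *Under H1–H3, for each $\sigma>0$, a deterministic algorithm reaches error $\epsilon$ at cost at most $C_\sigma\epsilon^{-1/\alpha-d/s-\sigma}$.*

**Proof.** Take $l_0=L$ and use $j'(u)+\Pi_L\mathcal D(u)$ in line 4. By Lemmas 6 and 7 and the bias estimate in the proof of Theorem 1, its error is at most $Ch_L^\alpha$. Its cost is at most $Ch_L^{-1-\alpha d/s-(9d+4m)\eta}$. The proof of Theorem 2 now applies. $\square$

**Remark 1.** The assumption on successive iterates in [5] can also be removed for the tolerance rule used there, if its parameter is small. Take a constant step $\rho\le c/C_*^2$. Suppose that the conditional root mean square gradient error in step $i+1$ is at most $\lambda\|u_i-u_{i-1}\|$, where $u_i$ are the iterates and $\lambda<c/4$. For $e_i=\|u_i-u^*\|_\Omega$, inequality (9) gives

$$
e_{i+1}\le\big(1-\rho(c/2-2\lambda)\big)\max\{e_i,e_{i-1}\},
$$

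so the convergence is geometric. This needs only H3 and the Lipschitz continuity of $J'$. A related argument appears in [10].

## 5. Lower Bounds

We consider algorithms that learn about the problem only through values of the data and of their partial derivatives. The evaluation points may be chosen adaptively and at random. All other computation is free, and the output $\hat u$ may be any element of $U$.

**Theorem 3.** *Suppose that $0$ is an interior point of $\mathcal C$, that $c\le1/2$, and that $\Lambda$ exceeds a constant depending on $d,m,\mathcal C,s,\alpha$. Let $\epsilon$ be sufficiently small. If an algorithm has root mean square error at most $\epsilon$ on every problem in $\mathcal P$, then on some problem its expected number of evaluations is at least $C^{-1}\epsilon^{-\kappa}$. For a deterministic algorithm, the bound is $C^{-1}\epsilon^{-1/\alpha-d/s}$.*

The proof uses two examples and a standard averaging argument [16]. Consider problems indexed by $\omega\in\{-1,1\}^n$, such that an evaluation at any given point depends on at most one sign. Suppose that an algorithm makes at most $n/2$ evaluations in expectation on each of them.

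Choose $\omega$ uniformly, and disclose the relevant sign at each evaluation. Given these signs and the internal randomness, the output is fixed and the other signs remain independent and uniform. Hence, for any fixed $\zeta_1,\dots,\zeta_n\in U$,

$$
E\Big\|\hat u+\sum_i\omega_i\zeta_i\Big\|^2\ge E\sum_{i\text{ undisclosed}}\|\zeta_i\|^2\ge\frac n2\min_i\|\zeta_i\|^2.\tag{29}
$$

In both examples, $y_0=0$, $\varphi(t,y)=y\cdot\mathbf e_1$ and $j(a)=|a|^2/2$. Here $\mathbf e_i$ denotes a coordinate vector of the appropriate dimension. The symbol $\asymp$ denotes equality up to constant factors.

### 5.1. Example 1: Oscillation in Time

Fix a nonzero $\psi\in C_c^\infty(0,1)$ and put $\tau=1/(2n)$. Take $g=0$ and

$$
f(t,y,a)=a_1b(t)\mathbf e_1,\qquad b(t)=\tau^\alpha\sum_{i=0}^{n-1}\omega_i\psi(t/\tau-i).
$$

The $\alpha$-Hölder norm of $b$ is bounded, and $J'(u)(t)=u(t)+(1-t)b(t)\mathbf e_1$. For large $n$, these problems belong to $\mathcal P$, and $u^*(t)=-(1-t)b(t)\mathbf e_1$.

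Thus $u^*=-\sum_i\omega_i\zeta_i$ with $\|\zeta_i\|^2\asymp\tau^{2\alpha+1}$. By (29), $n/2$ evaluations leave a root mean square error of at least $C^{-1}n^{-\alpha}$ on some problem. This gives the lower bound $C^{-1}\epsilon^{-1/\alpha}$.

### 5.2. Example 2: Oscillation in Time and State

Let $\delta>0$ be small and $\tau=\delta^{s/\alpha}$. Consider the grid cells of size $\tau$ in time and $\delta$ in each state coordinate that lie in $[1/4,1/2]\times[0,1]^d$. Their number is $n\asymp\tau^{-1}\delta^{-d}$. Fix a nonzero, nonnegative function in $C_c^\infty((0,1)^{1+d})$, and let $\psi_i$ be its translate and dilate to the $i$th cell.

Let $\mathsf N\mathbf e_i=\mathbf e_{i+1}$ for $i<d$ and $\mathsf N\mathbf e_d=0$. Take $g_1=\mathbf e_1$, $g_i=0$ for $i>1$, and

$$
f(t,y,a)=\mathsf Ny+\delta\sin(a_1/\delta)\,b(t,y)\mathbf e_1,\qquad b=\delta^s\sum_{i=1}^n\omega_i\psi_i.\tag{30}
$$

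For $k\le s+1$, we have $|D_y^kb|\le C\delta^{s-k}$, and the $\alpha$-Hölder constant of $D_y^kb$ in time is at most $C\delta^{-k}$. So H1 and H2 hold uniformly in $\delta$ and $\omega$. By (7),

$$
G(u)(t)=\cos(u_1(t)/\delta)\,E[b(t,y_t)\,p(t)\cdot\mathbf e_1]\,\mathbf e_1.
$$

The moment and stability bounds in the proof of Lemma 1 give

$$
|G(u)(t)|\le C\delta^s,\qquad\|G(u)-G(v)\|\le C\delta^{s-1}\|u-v\|.
$$

For small $\delta$, the gradient $J'(u)=u+G(u)$ is therefore strongly monotone with constant $1/2$, and $-G$ is a contraction of $K$ into itself. Its fixed point is the minimizer $u^*$. Thus H3 holds and, since $s\ge2$,

$$
\|u^*+G(0)\|\le C\delta\|G(0)\|.\tag{31}
$$

For $u=0$, we have $p(t)\cdot\mathbf e_1=1-t$. The state is centered Gaussian with covariance

$$
\int_0^t\exp(r\mathsf N)\mathbf e_1\mathbf e_1^\top\exp(r\mathsf N^\top)\,dr.
$$

This matrix is positive definite for $t>0$, because the components $1,r,\dots,r^{d-1}/(d-1)!$ of $\exp(r\mathsf N)\mathbf e_1$ are linearly independent functions. The density of $y_t$ does not depend on $\omega$ or $\delta$, and it is bounded above and below by positive constants on $[1/4,1/2]\times[0,1]^d$. Hence

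$$
G(0)=\sum_i\omega_i\zeta_i,\qquad\zeta_i(t)=(1-t)\delta^sE[\psi_i(t,y_t)]\mathbf e_1,
$$

with

$$
\|\zeta_i\|^2\asymp\tau\delta^{2s+2d},\qquad\|\zeta_i\|_{L^1}\asymp\tau\delta^{s+d}.\tag{32}
$$

*Randomized algorithms.* For uniform $\omega$, (32) gives $E\|G(0)\|^2\le C\delta^{2s+d}$. If at most $n/2$ evaluations are made in expectation, then (29) and (31) yield

$$
\big(E\|\hat u-u^*\|^2\big)^{1/2}\ge(C^{-1}-C\delta)\,\delta^{s+d/2}.
$$

Choose $\delta^{s+d/2}$ to be a sufficiently large constant multiple of $\epsilon$. The error then exceeds $\epsilon$ on some problem, while

$$
n\asymp\delta^{-s/\alpha-d}\asymp\epsilon^{-(2s/\alpha+2d)/(2s+d)}.
$$

Together with Example 1, this proves the first claim of Theorem 3.

*Deterministic algorithms.* Suppose that at most $n/2$ evaluations are made when all signs are $+1$. Reverse all undisclosed signs. The output does not change. The first components of the $\zeta_i$ are nonnegative, so by (32) the two functions $G(0)$ differ by at least $C^{-1}n\tau\delta^{s+d}\asymp\delta^s$ in $L^1$, and hence in $U$.

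By (31), the two optimal controls differ by at least $(C^{-1}-C\delta)\delta^s$. Choose $\delta^s$ to be a sufficiently large constant multiple of $\epsilon$. Then the error exceeds $\epsilon$ on one of the two problems, while $n\asymp\epsilon^{-1/\alpha-d/s}$. This completes the proof of Theorem 3. $\square$

## 6. Conclusions

Under H1–H3, the MLMC gradient projection method of Section 4 converges in mean square and almost surely, with total cost $O(\epsilon^{-\kappa-\sigma})$. For the classes in Theorem 3, the exponent $\kappa$ is optimal among randomized algorithms, and $1/\alpha+d/s$ is optimal among deterministic ones. Randomization therefore lowers the exponent for each of these classes, and the exponent $2$ can be beaten exactly when $\alpha>1/2$.

The results are asymptotic. The constants depend on the dimension and on $\sigma$, and we have not tested the method numerically. Removing the factor $\epsilon^{-\sigma}$, treating $s<2$, and allowing the control to enter the diffusion coefficient are not addressed here.

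## References

1. Du, N.; Shi, J.; Liu, W. An effective gradient projection method for stochastic optimal control. *Int. J. Numer. Anal. Model.* **2013**, *10*, 757–774.
2. Gong, B.; Liu, W.; Tang, T.; Zhao, W.; Zhou, T. An efficient gradient projection method for stochastic optimal control problems. *SIAM J. Numer. Anal.* **2017**, *55*, 2982–3005.
3. Archibald, R.; Bao, F.; Yong, J. A stochastic gradient descent approach for stochastic optimal control. *East Asian J. Appl. Math.* **2020**, *10*, 635–658.
4. Sun, H.; Bao, F. Batch sample-wise stochastic optimal control via stochastic maximum principle. *arXiv* **2025**, arXiv:2505.02688.
5. Ye, C.; Luo, X. A multilevel Monte Carlo approach for a stochastic optimal control problem based on the gradient projection method. *AppliedMath* **2023**, *3*, 98–116.
6. Giles, M.B. Multilevel Monte Carlo path simulation. *Oper. Res.* **2008**, *56*, 607–617.
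7. Frikha, N. Multi-level stochastic approximation algorithms. *Ann. Appl. Probab.* **2016**, *26*, 933–985.
8. Dereich, S.; Müller-Gronbach, T. General multilevel adaptations for stochastic approximation algorithms of Robbins–Monro and Polyak–Ruppert type. *Numer. Math.* **2019**, *142*, 279–328.
9. Martin, M.; Nobile, F.; Tsilifis, P. A multilevel stochastic gradient method for PDE-constrained optimal control problems with uncertain parameters. *arXiv* **2019**, arXiv:1912.11900.
10. Baumgarten, N.; Schneiderhan, D. Multilevel stochastic gradient descent for optimal control under uncertainty. *arXiv* **2025**, arXiv:2506.02647.
11. Baumgarten, N.; Guth, P.A.; Schneiderhan, D.; Vanzan, T. Multilevel stochastic gradient descent for risk-averse PDE-constrained optimization. *arXiv* **2026**, arXiv:2606.09291.
12. Guth, P.A.; Van Barel, A. Multilevel quasi-Monte Carlo for optimization under uncertainty. *arXiv* **2021**, arXiv:2109.14367.
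13. Belomestny, D.; Nagapetyan, T. Variance reduced multilevel path simulation: going beyond the complexity $\varepsilon^{-2}$. *arXiv* **2014**, arXiv:1412.4045.
14. Müller-Gronbach, T.; Yaroslavtseva, L. Deterministic quadrature formulas for SDEs based on simplified weak Itô–Taylor steps. *Found. Comput. Math.* **2016**, *16*, 1325–1366.
15. Giles, M.B.; Szpruch, L. Antithetic multilevel Monte Carlo estimation for multi-dimensional SDEs without Lévy area simulation. *Ann. Appl. Probab.* **2014**, *24*, 1585–1620.
16. Novak, E. *Deterministic and Stochastic Error Bounds in Numerical Analysis*; Lecture Notes in Mathematics 1349; Springer: Berlin, Germany, 1988.
17. Heinrich, S.; Sindambiwe, E. Monte Carlo complexity of parametric integration. *J. Complex.* **1999**, *15*, 317–341.
18. Morton, K.W.; Priestley, A.; Süli, E. Stability of the Lagrange–Galerkin method with non-exact integration. *RAIRO Modél. Math. Anal. Numér.* **1988**, *22*, 625–653.
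19. Daubechies, I.; Grossmann, A.; Meyer, Y. Painless nonorthogonal expansions. *J. Math. Phys.* **1986**, *27*, 1271–1283.
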